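# Timing Shortcut Transition and Cross-Family Recovery in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has adopted a shortcut may later abandon it. We determine when this happens for ReLU networks of every depth, with all weights and biases trained by gradient flow on the population logistic loss. The data have one invariant coordinate and $d$ Gaussian shortcut coordinates whose label correlation depends on the family. Even when the invariant coordinate equals the label, the network adopts the shortcut rule and keeps it until time $\exp(\rho_*^2d/2)$, where $\rho_*$ is the smallest training correlation. Its error on a decorrelated family then falls from $1/2$ to $0$ in a window of order $\sqrt d$ in log time. The exponent does not depend on depth, width, or family weights. With any fixed noise on the invariant coordinate, the fall never happens. These conclusions follow from a training-side test on one checkpoint. Wide networks trained from He initialization pass the test with high probability, at every depth when there is a single or dominant training family, and at depth two for every mixture.

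## 1 Introduction

Training on a shortcut, predicting with it, and failing because of it are different events. Li (2026) separates them for ridge-logistic regression on two binary coordinates. There a perfect invariant coordinate always wins, and a noisy one loses exactly when the average shortcut correlation $\bar\rho$ exceeds its own. That paper asks which training-side observations indicate failure on another family, and it leaves open whether family heterogeneity matters in larger models.

Earlier theory explains why shortcuts are learned. Linear classifiers absorb them through margin maximization and shed them only at a logarithmic rate (Nagarajan et al., 2021; Puli et al., 2023). In linearized networks, a strong feature starves weaker ones of gradient (Pezeshki et al., 2021). The closest nonlinear result is that of LaBonte and Muthukumar (2026). They prove that a two-layer ReLU network trained by SGD still follows a linear shortcut at the time when it would otherwise have learned an XOR signal, and they give preliminary evidence that the signal is learned later. Gning and Dohmatob (2026) obtain sharp delay times in a bilinear model whose nuisance features are independent of the label. To our knowledge, no earlier theorem follows a deep nonlinear network through both the adoption and the abandonment of a shortcut.

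We prove such a theorem after replacing Li's binary shortcut by $d$ Gaussian ones, as in the model of Tsipras et al. (2019). Theorem 1 locates the recovery time and shows that the weakest training family replaces $\bar\rho$ as the control parameter. Theorem 2 shows that invariant noise makes the transition permanent. Theorem 3 shows that random initialization leads to the checkpoint from which both theorems start. The width stays fixed as $d\to\infty$ and the weights grow without bound, so the network is far from its linearization.

The proofs build on several known ideas. We adapt the margin monotonicity of Lyu and Li (2020) to a population loss, using the log-Sobolev inequality of Gross (1975). Gaussian integration by parts controls irrelevant first-layer directions, as in Mousavi-Hosseini et al. (2023). Our volume argument is related to saddle avoidance (Lee et al., 2016). Near initialization we use a product of the initial weight matrices, a device that also appears in arXiv:2612.17802. The main new step locates the exponentially rare inputs that carry the training loss, without knowing the network's activation patterns.

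## 2 Model and Main Results

**Family model.** A family with correlation $\rho\in\mathbb R$ generates $X=(Z,S)\in\{\pm1\}\times\mathbb R^d$ by

$$Y\sim\mathrm{Unif}\{\pm1\},\qquad Z=YA,\qquad S=Y(\rho\mathbf 1+\Xi).$$

Here $Y$, $A\in\{\pm1\}$ and $\Xi\sim N(0,I_d)$ are independent, and $\mathbb EA=\gamma\in(0,1]$. Training mixes finitely many families with correlations $\rho_e>0$ and weights $\alpha_e>0$. We write $E$ for the random family index and set

$$\rho_*=\min_e\rho_e,\qquad \mu=\rho_*\sqrt d,\qquad t_*=e^{\mu^2/2}.$$

The *shortcut rule* is $\operatorname{sign}T$, where $T=d^{-1/2}\sum_jS_j$. On a held-out family its error tends to $0$, $1/2$ or $1$ according as $\rho_{\rm test}$ is positive, zero or negative.

**Network and training.** Let $\sigma$ be the ReLU and let

$$f_\theta(x)=W_L\,\sigma\bigl(\cdots\sigma(W_1x+b_1)\cdots\bigr)+b_L$$

have depth $L\ge2$, hidden width $h$ and scalar output. With $\ell(q)=\log(1+e^{-q})$, put

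$$\mathcal L(\theta)=\mathbb E_{\rm train}\,\ell(Yf_\theta(X)),\qquad m(\theta)=\log\frac{\log2}{\mathcal L(\theta)}.$$

A gradient flow is any locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. The results hold for every solution. The test error at time $t$ is $\mathbb P_{\rm test}(Yf_{\theta(t)}(X)\le0)$. Limits are taken as $d\to\infty$ with $L,h,\gamma,\alpha_e,\rho_e,\rho_{\rm test}$ fixed, and $t$ may depend on $d$.

**A training-side certificate.** Fix $M\ge1$ and $M'>0$. Call a checkpoint $\theta$ *certified* if

$$|\theta|\le M,\qquad \mathbb E_{\rm train}|W_1X|^2\le M',\qquad m(\theta)\ge K(M+1)^{2L}+1.$$

The constant $K$ comes from Lemma 1 and depends only on $L,h,\gamma$ and the weights $\alpha_e$. The test asks for bounded weights, bounded first-layer pre-activations, and a loss below a constant independent of $d$. In Theorems 1 and 2, time is counted from a certified checkpoint.

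We say that the network *follows the shortcut* on a test family if

$$\mathbb P_{\rm test}\bigl(\operatorname{sign}f_{\theta(t)}(X)\ne\operatorname{sign}T\bigr)\to0.$$

We say that $t$ is *past burn-in* if $t\ge1$ and, in the case $\rho_{\rm test}=0$, also $\log t/\sqrt d\to\infty$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Deterministic cutoff).** *Let $\gamma=1$, and start gradient flow from a certified checkpoint.*

*(a) If $t$ is past burn-in and $\log t\le\log t_*+o(\sqrt d)$, the network follows the shortcut, whatever the value of $\rho_{\rm test}$. In particular, its error tends to $1/2$ when $\rho_{\rm test}=0$ and to $1$ when $\rho_{\rm test}<0$.*

*(b) If $\kappa>0$ is fixed and $\log t\ge\log t_*+\kappa\mu$, the error on the family $\rho_{\rm test}=0$ is at most $\Phi(-\kappa)+o(1)$.*

*(c) Suppose also that $\max_e\rho_e<3\rho_*$. There is a constant $C$ such that, for all large $d$,*

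$$\mathcal L(\theta(t))\le t^{-1+C/\sqrt d}\qquad\text{for all }t\ge t_*.$$

*For every $\rho_{\rm test}$ and $\varepsilon>0$, the test error tends to zero if*

$$\log t\ge(1+\varepsilon)\,\frac d2\,\max\{\rho_*^2,(\rho_*-\rho_{\rm test})^2\}.$$

**Why the weakest family sets the time.** The shortcuts together offer a margin of order $\sqrt d$, while $Z$ offers a margin of one. Training therefore enlarges the shortcut rule first. As it does so, the loss concentrates on inputs closer and closer to $T=0$, and these come almost entirely from the weakest family. The weights on $Z$ move by only $o(1)$ until the loss is about $1/t_*$. Up to a polynomial factor, this is the training error of the shortcut rule.

**Invariant noise.** When $\gamma<1$, the loss-carrying inputs near $T=0$ also include some on which $Z$ is wrong. The first part of the trajectory obeys the same estimates, but no recovery follows.

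**Theorem 2 (Permanent noisy transition).** *Let $\gamma<1$, and start gradient flow from a certified checkpoint. If $|\rho_{\rm test}|<2\rho_*$, the network follows the shortcut at all times past burn-in.*

**Reaching the certificate.** Under He initialization (He et al., 2015), the biases are zero and the weights are independent centered Gaussians. We take variance $2/d$ in $W_1$ and $2/h$ in the other layers.

**Theorem 3 (Certification from random initialization).** *Fix $L\ge2$, $\gamma$, the correlations $\rho_e$, and $\varepsilon>0$. For every large enough $h$ there is $\delta>0$ with the following property. If $\max_e\alpha_e\ge1-\delta$, or if $L=2$, there are $M,M',s_0$ such that, for all large $d$, gradient flow from He initialization is certified at time $s_0/d$ with probability at least $1-\varepsilon$.*

For one training family, Theorems 1 and 3 thus describe a network of any depth from initialization to recovery on every held-out family. They also show that a weaker family of arbitrarily small fixed weight takes over the cutoff.

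## 3 Closed-Form Check

A solvable case lets us check the constants. Take one training family, $\gamma=1$, the linear score $aZ+uT$ started at zero, and the exponential loss. Then

$$\mathcal L=\exp(-a-\mu u+u^2/2).$$

In the clock $d\tau=\mathcal L\,dt$, gradient flow gives $a=\tau$ and $u=\mu(1-e^{-\tau})$. For $\tau\gg\log d$ we have $\log t=\mu^2/2+\tau+o(1)$.

The test error is $\Phi(-a/u-\rho_{\rm test}\sqrt d)$. On the decorrelated family it tends to $\Phi(-\kappa)$ at $\log t=\log t_*+\kappa\mu$, which matches the bound in Theorem 1(b). A sign-flipped family recovers at $\log t\sim d(\rho_*^2/2+\rho_*|\rho_{\rm test}|)$, between the times in parts (a) and (c).

## 4 Discussion

The theorems answer both of Li's questions in this model. One early checkpoint certifies failure on every sign-flipped family for an exponentially long stretch of later training. The average correlation does not determine how long the shortcut rule lasts. A single family with $\rho=0.3$ has $\log t_*=0.045d$, while an equal mixture of $0.2$ and $0.4$ has the same average and $\log t_*=0.02d$. Changing the family weights by constant factors leaves the exponent unchanged.

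Three questions remain open. The recovery time of a sign-flipped family is bracketed but not determined. Recovery on all families uses the condition $\max_e\rho_e<3\rho_*$. For depth at least three and a mixture with no dominant family, we have not shown that random initialization reaches the certificate.

## 5 Conclusion

In a many-shortcut version of the minimal model, deep ReLU networks adopt the shortcut rule even when the invariant coordinate is perfect. They leave it at a time set by the weakest training family, and only if the invariant coordinate is noiseless. The analysis uses Gaussian shortcuts, population gradients, continuous time, and a dimension that is large relative to the width. Finite samples and discrete steps are not covered.

## A Proofs of the Cutoff and Transition Theorems

Constants $C,c>0$ may depend on all fixed quantities, but not on $d$ or on time. We take $d$ large. Norms are Euclidean or Frobenius.

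**Coordinates.** Let $\mu_e=\rho_e\sqrt d$, and let $S^\perp$ be the part of $S$ orthogonal to $\mathbf 1$. Write

$$W_1X=aZ+uT+VS^\perp,\qquad \beta=(a,b_1,\dots,b_L),\qquad g(y)=W_L\sigma(\cdots W_2\sigma(y)).$$

Put $B=YT$. Let $\zeta\in\mathbb R^h$ be the coordinates of $YS^\perp$ in an $h$-dimensional subspace of $\mathbf 1^\perp$ containing the rows of $V$. Given $\iota=(Y,A,E)$, the vector $w=(B,\zeta)$ has law $N(\bar w_E,I)$, where $\bar w_E=(\mu_E,0)$. We consider only values of $\iota$ with probability $p_\iota>0$.

The margin $q=Yf_\theta(X)$ is a function of $(\iota,w)$. So is $q^0=Yg(uT+VS^\perp)$, which is positively homogeneous of degree one in $w$. Let $N\ge\max(1,|\theta|)$ and $R=N^L$. Then $q$ is $R$-Lipschitz in $w$, and

$$|q-q^0|\le CN^{L-1}|\beta|,\qquad |f_\theta(X)-g(uT)|\le CN^{L-1}(|\beta|+|V||\zeta|).\tag{1}$$

**The loss-weighted law.** Let $\psi=-\log(\ell/\log2)$. It is convex, because $\ell$ is the tail integral of a log-concave function. Elementary estimates give

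$$\psi(0)=0,\qquad 0<\psi'\le1,\qquad \psi(q)\le q_+,\qquad e^{-\psi(q)}\le2(1+|q|)e^{-q_+}.$$

Define a probability measure by $d\nu=e^{m-\psi(q)}d\mathbb P_{\rm train}$, and set $\Gamma=\mathbb E_\nu[q\psi'(q)]$.

By the Gaussian log-Sobolev inequality, tilting a standard Gaussian by the exponential of an $R$-Lipschitz function costs relative entropy at most $R^2/2$. Apply this conditionally on $\iota$. Together with convexity of $\psi$, it gives

$$\Gamma\ge\mathbb E_\nu\psi(q)=m-\mathrm{KL}(\nu\|\mathbb P_{\rm train}),\qquad \mathrm{KL}(\nu\|\mathbb P_{\rm train})\le\frac{R^2}2+\max_\iota\log\frac1{p_\iota}.\tag{2}$$

**Nonsmooth calculus.** We use two published facts. For integrands with integrable local Lipschitz constants, the subdifferential of an expectation lies in the expectation of the subdifferentials (Clarke, 1983, Theorem 2.7.2). A locally Lipschitz semialgebraic function obeys the chain rule along every absolutely continuous curve, at almost every time and for every subgradient (Davis et al., 2020, Theorem 5.8).

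Applying these to $\theta\mapsto f_\theta(x)$ and using Fubini's theorem, as in Bolte et al. (2023), gives $\dot{\mathcal L}=-|\dot\theta|^2$ almost everywhere. Hence $|\theta(t)-\theta(0)|^2\le t\mathcal L(\theta(0))$, and solutions exist for all time.

**Lemma 1.** *Every $G\in\partial m(\theta)$ satisfies*

$$\langle u,G_u\rangle=1+\mathbb E_\nu[B(\mu_E-B)],\qquad \langle V,G_V\rangle=h-\mathbb E_\nu|\zeta|^2,\tag{3}$$

$$\langle u,G_a\rangle=\mathbb E_\nu[\mu_E-B]\quad\text{if }\gamma=1,\tag{4}$$

$$\langle u,G_u\rangle\ge m-KR^2,\qquad \langle\theta,G\rangle\ge L(m-KR^2),\tag{5}$$

*where $K$ depends only on $L,h,\gamma$ and the $\alpha_e$. Moreover,*

$$|G_\beta|\le CN^{L-1},\quad |G|\le CR(\sqrt d+R),\quad \mathbb E_\nu\psi(q)\le N|G|,\quad \mathbb E_\nu|w-\bar w_E|^2\le CR^2.\tag{6}$$

*Proof.* Each identity in this proof is linear in $G$ with coefficients continuous in $\theta$. It therefore suffices to check it where $m$ is differentiable.

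Scaling $u$ has the same effect as scaling $B$, and scaling $V$ has the same effect as scaling $\zeta$. When $\gamma=1$, replacing $a$ by $a+\lambda u$ has the same effect as replacing $B$ by $B+\lambda$. Differentiating the resulting Gaussian densities gives (3) and (4).

Multiplying $(W_1,b_1,\dots,b_L)$ by $\lambda>0$ multiplies $f_\theta$ by $\lambda$. Replacing each $(W_l,b_l)$ by $(\lambda W_l,\lambda^lb_l)$ multiplies it by $\lambda^L$. Thus

$$\langle u,G_u\rangle+\langle V,G_V\rangle+\langle\beta,G_\beta\rangle=\Gamma,\qquad \langle\theta,G\rangle+\sum_l(l-1)\langle b_l,G_{b_l}\rangle=L\Gamma.$$

Derivatives of $f_\theta$ in $\beta$ are at most $CN^{L-1}$, with $C$ depending only on $L$. This bounds $G_\beta$. Now (2) and $\langle V,G_V\rangle\le h$ give (5). The first identity also gives $\mathbb E_\nu\psi(q)\le\Gamma\le N|G|$.

The variational formula for relative entropy gives

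$$\tfrac14\mathbb E_\nu|w-\bar w_E|^2\le\mathrm{KL}(\nu\|\mathbb P_{\rm train})+\tfrac{h+1}2\log2\le CR^2.$$

The other coordinates of $YS^\perp$ remain standard Gaussian under $\nu$. Hence $|G|\le CN^{L-1}\mathbb E_\nu(1+|X|)\le CR(\sqrt d+R)$. ∎

**Where the loss sits.** Under $\nu$, the pair $(\iota,w)$ has density

$$p_\iota(2\pi)^{-(h+1)/2}e^{m-J},\qquad J=\psi(q)+\tfrac12|w-\bar w_E|^2.$$

On the ball of radius $(R+|w-\bar w_E|)^{-1}$ about $w$, the function $J$ increases by at most $3/2$. That ball has mass at most one, so at every point

$$J\ge m-C-(h+1)\log(R+|w-\bar w_E|).\tag{7}$$

**Lemma 2.** *Suppose $R\le d$, and put $\Delta_e=\sqrt{(\mu_e^2-2m)_+}$. There are a number $0<\eta\le C(N^{L-1}|\beta|+\log d)$ and an event $\mathcal G$ with*

$$\mathbb E_\nu[(d+|w|^2)\mathbf 1_{\mathcal G^c}]\le1/d.$$

*On $\mathcal G$ we have $\bigl||w|-\Delta_E\bigr|\le4\sqrt\eta$, and also $B\ge0$ if $\Delta_E^2>2\eta$.*

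*Proof.* Let $\eta_0\le Cd$ be the first bound in (1). Set $\eta=\eta_0+C_1\log d$ with $C_1$ large, and define

$$J^0=q^0_++\tfrac12|w-\bar w_E|^2,\qquad \mathcal G=\{J^0\le m+\eta\}.$$

Taking $w=0$ in (7) shows that $m\le Cd$. We claim that

$$J^0\ge m-\eta\quad\text{everywhere}.\tag{8}$$

If $|w-\bar w_E|^2\ge2m$, this is immediate. Otherwise it follows from (7) and $J\le J^0+\eta_0$.

Outside $\mathcal G$, splitting $J^0=(1-1/d)J^0+J^0/d$ gives

$$J^0\ge m+\eta-C+|w-\bar w_E|^2/(2d).$$

Also $e^{-J}\le Cd(1+|w|)e^{\eta_0-J^0}$. The density of $\nu$ outside $\mathcal G$ is therefore at most

$$Cd^{1-C_1}(1+|w|)e^{-|w-\bar w_E|^2/(2d)}.$$

For large $C_1$, integration gives the moment bound.

Now take a point of $\mathcal G$ and write $w=r\hat w$ with $r\ge0$ and $|\hat w|=1$. By homogeneity, for $\lambda\ge0$,

$$J^0(\lambda\hat w)=\tfrac12\mu_E^2+\tfrac12\lambda^2-k\lambda,\qquad k=\mu_E\hat w_1-q^0(\hat w)_+.$$

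Let $D=\mu_E^2-2m$. Inequality (8) at $\lambda=k_+$, and membership in $\mathcal G$, give

$$k_+^2\le D+2\eta,\qquad 2k_+r-r^2\ge D-2\eta.$$

Subtracting gives $(r-k_+)^2\le4\eta$. Since $k_+^2\ge2k_+r-r^2$, we also get $|k_+^2-D|\le2\eta$. Hence $|r-\Delta_E|\le4\sqrt\eta$. If $D>2\eta$, then $k>0$, so $\hat w_1>0$ and $B\ge0$. ∎

In particular, if $R\le d$, $m\ge cd$ and $\eta=o(d)$, then

$$\mu_E-B\ge c'\sqrt d\quad\text{on }\mathcal G.\tag{9}$$

**The trajectory.** Start from a certified checkpoint, and use the clock $d\tau=\mathcal L\,dt$. With primes denoting $\tau$-derivatives, $G=\theta'$ lies in $\partial m(\theta)$. Take

$$N=M+\int_0^\tau|G|.$$

Then $|\theta|\le N$, and almost everywhere

$$m'=|G|^2,\qquad N'=|G|,\qquad |\beta'|\le CN^{L-1},\qquad (|V|^2)'\le2h.\tag{10}$$

Since $\mathbb E[YW_1X]=\gamma a+(\mathbb E\mu_E)u$, the certificate gives $|u(0)|\le C/\sqrt d$. Jensen's inequality gives $m\le(\mathbb Eq)_+$. Thus $m(0)\le C$, and $m\le CR\sqrt d$ at all times.

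We divide the trajectory into stages. In each of them, for fixed $d$, $N$ is bounded and $|G|$ is bounded away from zero. Each stage therefore ends in finite time: otherwise the loss would stay bounded below, and $\tau$ and $N$ would diverge.

*Stage 1: until $N=M+1$.* Let $K_1=K(M+1)^{2L}$ and $p=|u(0)|+N-M\ge|u|$. By (5), $u(0)\ne0$ and $|G|\ge(m-K_1)/p$. Since $m'=|G|p'$, the ratio $(m-K_1)/p$ is nondecreasing. It starts above $c\sqrt d$. So $|G|\ge c\sqrt d$ throughout, and at the end $m/R\ge c_1\sqrt d$ for a constant $c_1>0$.

*Stage 2: until $R=c_1\sqrt d/(4K)$.* By (5), $|G|\ge L(m-KR^2)/N$, and hence $m'\ge(m-KR^2)R'/R$. It follows that $m/R+KR$ is nondecreasing. During this stage, therefore,

$$m-KR^2\ge\tfrac12c_1\sqrt d\,R,\qquad |G|\ge c\sqrt d\,N^{L-1}.$$

At the end $m\ge cd$. By (10), the clock duration of Stages 1 and 2 and the movement of $\beta$ are both at most $CN/\sqrt d=o(1)$. Also $|V|\le M+o(1)$.

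*Stage 3: approaching the cutoff.* Put $n=d^{1/2-1/(2L)}$ and $\Delta=\sqrt{(\mu^2-2m)_+}$. This stage lasts while $\Delta^2>n\log^3d$. Suppose provisionally that

$$R\le\sqrt d\log d,\qquad |\beta|+|V|\le\log d.\tag{11}$$

Then $\eta\le Cn\log^2d\le\Delta^2/64$. By Lemma 2, on $\mathcal G$ we have $B\ge0$ and $|w|\ge\Delta/2$. Thus one of the events

$$\mathcal G\cap\{B\ge\Delta/4\},\qquad \mathcal G\cap\{|\zeta|\ge\Delta/4\}$$

has $\nu$-probability at least $1/4$. In the first case, (3) and (9) give $\langle u,G_u\rangle\ge c\sqrt d\,\Delta$. In the second, (3) gives $\langle V,G_V\rangle\le-c\Delta^2$. Consequently

$$|G|\ge c\min\Bigl\{\frac{\sqrt d\,\Delta}N,\ \frac{\Delta^2}{\log d}\Bigr\}.$$

Since $dm=\Delta\,|d\Delta|$, equations (10) yield

$$dN\le C\Bigl(\frac N{\sqrt d}+\frac{\log d}\Delta\Bigr)|d\Delta|,\qquad d\tau\le C\Bigl(\frac{N^2}{\Delta\cdot d}+\frac{\log^2d}{\Delta^3}\Bigr)|d\Delta|.$$

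Here $1\le\Delta\le\mu$. Gronwall's inequality applied to the first bound gives $N\le Cd^{1/(2L)}$. The second then bounds the clock duration by

$$C\Bigl(d^{1/L-1}\log d+\frac1{n\log d}\Bigr)=o(1/n).$$

As $N^{L-1}\le Cn$, the vector $\beta$ moves by $o(1)$ and $|V|^2$ grows by at most $o(1)$. These bounds are strictly stronger than (11), so by continuity (11) holds throughout. The final values satisfy

$$N_3\le Cd^{1/(2L)},\qquad m_3\ge\mu^2/2-o(\sqrt d).\tag{12}$$

*Stage 4, for $\gamma=1$ only: until $m\ge\mu^2/2+\sqrt{d\log d}$.* While $R\le d^{3/4}$ we have $\eta=o(d)$. Equations (4) and (9) then give $|G|\ge c\sqrt d/N$. Since $dN=dm/|G|$,

$$N\le N_3\exp\bigl(C(m-m_3)/\sqrt d\bigr).\tag{13}$$

This keeps $R\le d^{1/2+o(1)}$, so the condition $R\le d^{3/4}$ persists. Moreover $m'\ge1$, so the clock duration is at most $Cd$.

**Real time.** During these stages, $\tau\le Cd$, and $|G|\le Cd^2$ by (6). We have $dt=e^m\,d\tau/\log2$ and $\frac d{dt}e^m=|G|^2\log2$. Thus $t\le Cde^m$ and $e^m\le C+Cd^4t$. For $t\ge1$ within the stages,

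$$|m-\log t|\le C\log d.\tag{14}$$

**Lemma 3.** *Let $t$ be past burn-in. Suppose it lies in Stages 1–3, or in Stage 4 with $m-m_3=o(\sqrt d)$. Then the network follows the shortcut.*

*Proof.* The stage estimates and (13) give $|\beta|+|V|\le C+o(N)$. After Stage 1 they also give $m\ge c\sqrt d\,R$. If $t\ge1$ lies in Stage 1, then $e^m\ge cd$ and $R\le C$. In all cases $m/R\to\infty$.

For each $y=\pm1$, Jensen's inequality conditional on $Y=y$, together with (1), gives

$$m\le\log2+(\mathbb E[q\mid Y=y])_+\le C\sqrt d\,(yg(yu))_++CR.$$

Hence $yg(yu)\ge cm/\sqrt d$ for both signs, and

$$\operatorname{sign}(T)\,f_\theta(X)\ge\frac{cm|T|}{\sqrt d}-CN^{L-1}(|\beta|+|V||\zeta|).$$

On the test family, $\zeta$ is standard Gaussian in fixed dimension. If $\rho_{\rm test}\ne0$, the first term is at least $cm$ with probability tending to one, while the second is $O_{\mathbb P}(R)$.

If $\rho_{\rm test}=0$, burn-in and (14) give $m/\sqrt d\to\infty$. Since $m\le CR\sqrt d$, we get $N\to\infty$. The first term is then at least $cR|T|$ with $T\sim N(0,1)$, and the second is $o_{\mathbb P}(R)$. ∎

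We need one change of measure. Let $P,Q$ be Gaussians with identity covariance and means at distance $r$. Under $Q$, $\log(dQ/dP)$ has law $N(r^2/2,r^2)$. So for every event $\mathcal D$ and every $x$,

$$Q(\mathcal D)\le\Phi(-x)+e^{r^2/2+rx}P(\mathcal D).\tag{15}$$

Also, conditional on any value of $\iota$, the training error is at most $Ce^{-m}$.

**Proof of Theorem 1.** For (a), equations (12) and (14) show that $t$ satisfies the hypothesis of Lemma 3.

For (b), equation (14) and monotonicity of $m$ give $m\ge\mu^2/2+\kappa\mu-C\log d$. Condition on $Y$ and apply (15) to the weakest training family and the test family, with $r=\mu$ and fixed $x<\kappa$. The test error is at most $\Phi(-x)+o(1)$. Let $x\uparrow\kappa$.

For (c), we continue the trajectory beyond Stage 4. Let $\mu_0$ be the midpoint and $\omega$ the half-length of $[\mu,\max_e\mu_e]$. By assumption, $\omega^2=(1-c_0)\mu^2$ for a constant $c_0>0$. We have

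$$(B-\mu_E)(B-\mu_0)\ge\tfrac12(B-\mu_E)^2-\tfrac12\omega^2.$$

Identities (3) and (4) therefore give

$$\tfrac12\mathbb E_\nu|w-\bar w_E|^2-\tfrac12\omega^2\le1+h-\langle u,G_u\rangle+\mu_0\langle u,G_a\rangle-\langle V,G_V\rangle\le C+C\sqrt d\,N|G|.$$

Average (7) under $\nu$, and use this bound and (6). Since $m\ge\mu^2/2$,

$$c_0m\le m-\tfrac12\omega^2\le C\sqrt d\,N|G|+C(1+\log N).$$

While $\log N\le m/d^{1/4}$, this yields $|G|\ge c\sqrt d/N$. So (13) continues to hold and gives $\log N\le Cm/\sqrt d$. The condition $\log N\le m/d^{1/4}$ therefore persists forever.

It follows that $\tau\le Cd+CmN^2\le e^{Cm/\sqrt d}$. Since $t\le Ce^m\tau$, we obtain $\log t\le(1+C/\sqrt d)m$. Together with (14), this proves the loss bound for all $t\ge t_*$. The error bound follows from (15), with $r=|\rho_*-\rho_{\rm test}|\sqrt d$ and $x$ fixed but arbitrarily large. ∎

**Proof of Theorem 2.** Lemma 3 covers Stages 1–3. At all later times, $m\ge\mu^2/2-o(\sqrt d)$ by (12). For $y,z\in\{\pm1\}$, let

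$$\mathcal D_{y,z}=\{s:\ yT(s)>0,\ yf_\theta(z,s)\le0\}.$$

Up to a null set, the network disagrees with the shortcut only when $S$ lies in one of these four sets. Because $\gamma<1$, every value of $(Y,Z)$ has positive probability. Hence $N(y\rho_*\mathbf 1,I)$ gives $\mathcal D_{y,z}$ mass at most $Ce^{-m}$.

Suppose $0<|\rho_{\rm test}|<2\rho_*$. The test law of $S$ is an equal mixture of $N(\pm y|\rho_{\rm test}|\mathbf 1,I)$. The component with the minus sign gives $\{yT>0\}$ mass $o(1)$. The other has mean within $(1-c)\mu$ of $y\rho_*\mathbf 1$, so by (15) it gives $\mathcal D_{y,z}$ mass $o(1)$.

If $\rho_{\rm test}=0$, the likelihood ratio is $e^{\mu^2/2-\mu yT}$. For every $\varepsilon>0$, splitting at $yT=\varepsilon$ bounds the test mass of $\mathcal D_{y,z}$ by

$$\varepsilon+Ce^{\mu^2/2-\varepsilon\mu-m}=\varepsilon+o(1).\qquad∎$$

## B Proof of the Initialization Theorem

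**Reduction to a flow in $\mathbb R^h$.** Let $U=\sqrt d\,u$, and use the time $s=td$. Initially $U_0\sim N(0,2I_h)$, and we may take $U_0,W_2,\dots,W_L$ to be the same for all $d$. In probability, $a(0)\to0$ and $V(0)V(0)^\top\to2I_h$.

In this appendix $g$ is the initial upper network. With $\xi\sim N(0,I_h)$, put

$$q=Yg\bigl(Y(\rho_EU+\sqrt2\,\xi)\bigr),\qquad F_e(U)=\mathbb E[\ell(q)\mid E=e],\qquad F=\sum_e\alpha_eF_e.$$

Each $F_e$ is a Gaussian convolution and hence smooth.

On a bounded interval of $s$, the energy inequality shows that $\theta$ moves by $O(d^{-1/2})$ and $U$ by $O(1)$. Given $\iota$, the first pre-activation is Gaussian with mean $Y(\rho_EU+aA)+b_1$ and covariance $VV^\top+UU^\top/d$. Differentiating this density shows that $\nabla_U\mathcal L$ exists, is continuous in $\theta$, and equals $\nabla F(U)+o(1)$. Thus $dU/ds=-\nabla F(U)+o(1)$. By Gronwall's inequality, $U$ converges in probability to the solution of

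$$dU_s/ds=-\nabla F(U_s),\tag{16}$$

and the loss converges to $F(U_s)$.

It now suffices to show that $F(U_s)\to0$ with probability at least $1-\varepsilon/2$. Indeed, $|\theta|$ changes by $o(1)$ on any bounded interval of $s$. So we can first choose $M$ from the initialization, then choose $s_0$ to make the loss small enough, and finally choose $M'$ to bound $\mathbb E|W_1X|^2$ at that time. These choices can be made at a total cost below $\varepsilon/2$ in probability.

Every solution of (16) satisfies $|U_s-U_{s_1}|^2\le(s-s_1)(F(U_{s_1})-F(U_s))$. Since $F(U_s)$ converges,

$$|U_s|^2=o(s).\tag{17}$$

As $h\to\infty$, each of $W_2,\dots,W_L$ has operator norm at most $3$ with probability tending to one. On this event $g$ is $\Lambda$-Lipschitz, with $\Lambda=3^{L-1}$.

**One family: a small loss almost surely tends to zero.** Let there be one family, with correlation $\rho$. Define $m$ and $\Gamma$ from $F$ as in Appendix A. The argument for (2) gives $\Gamma\ge m-\Lambda^2-\log2$. Thus there is $\varepsilon_1>0$, depending only on $L$, such that $\Gamma\ge1$ whenever $F\le\varepsilon_1$.

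Multiplying $q$ by $\lambda$ is the same as scaling both $U$ and $\xi$ by $\lambda$. Differentiating at $\lambda=1$ and using the heat equation gives

$$-F\Gamma=U\cdot\nabla F+\frac2{\rho^2}\operatorname{tr}\nabla^2F,\qquad \frac2{\rho^2}\operatorname{tr}\nabla^2F=\mathbb E[\ell(q)(|\xi|^2-h)].\tag{18}$$

Let $\varphi_s$ be the flow map of (16). By Liouville's formula and (18),

$$\log\det D\varphi_s(U_0)=\frac{\rho^2}2\Bigl(\int_0^sF\Gamma-\frac{|U_s|^2-|U_0|^2}2\Bigr).$$

If $\lim_sF(U_s)\in(0,\varepsilon_1)$, then by (17) this determinant grows exponentially.

On the other hand, $\varphi_s$ is injective and maps any fixed ball $\mathcal B$ into a ball of radius $O(\sqrt s)$. Hence $\int_{\mathcal B}\det D\varphi_s=O(s^{h/2})$. By Fatou's lemma, the starting points with exponential growth form a null set. Since $U_0$ has a density and is independent of $g$, almost surely a trajectory that enters $\{F<\varepsilon_1\}$ has $F(U_s)\to0$.

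**One family: wide networks reach a small loss.** Let $v=(W_L\cdots W_2)^\top$, and let $y\sim N(0,(2\rho^2+2)I_h)$ be independent of the weights. We first show that

$$v\cdot\nabla g(y)\to1\quad\text{in probability as }h\to\infty.\tag{19}$$

Put $y_1=y$, $x_l=\sigma(y_l)$, $y_{l+1}=W_{l+1}x_l$ and $D_l=\operatorname{diag}(\mathbf 1\{y_l>0\})$. Starting from $r_L=v_L=1$, define

$$r_l=D_lW_{l+1}^\top r_{l+1},\qquad v_l=W_{l+1}^\top v_{l+1}.$$

Then $r_1=\nabla g(y)$ and $v_1=v$, and all these vectors have norm $O_{\mathbb P}(1)$. By the law of large numbers, $\operatorname{tr}D_l/h\to1/2$ and $|x_l|^2/h$ has a positive limit.

The numbers $y_{l+1}\cdot r_{l+1}=g(y)$ and $y_{l+1}\cdot v_{l+1}=W_L\cdots W_{l+2}y_{l+1}$ have bounded second moments. Hence the components of $W_{l+1}^\top r_{l+1}$ and $W_{l+1}^\top v_{l+1}$ along $x_l$ are $o_{\mathbb P}(1)$.

Resample the action of $W_{l+1}$ on the line through $x_l$, and call the result $\widetilde W$. By Gaussian conditioning, $\widetilde W$ has the law of $W_{l+1}$ and is independent of $(D_l,r_{l+1},v_{l+1})$. The resampled components are also $o_{\mathbb P}(1)$, so

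$$v_l\cdot r_l=v_{l+1}^\top\widetilde WD_l\widetilde W^\top r_{l+1}+o_{\mathbb P}(1).$$

The bilinear form has conditional mean $\frac2h\operatorname{tr}(D_l)\,v_{l+1}\cdot r_{l+1}$ and conditional variance $O_{\mathbb P}(1/h)$. Downward induction on $l$ proves (19).

Now let $\pi(U)$ be the probability, over $Y$ and $\xi$, that $v\cdot\nabla g(Y(\rho U+\sqrt2\xi))<1/2$. By (19), $\pi(U_0)\to0$ in probability. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\pi(U)\le e^{\rho^2|U-U_0|^2/4}\sqrt{\pi(U_0)}.$$

Since $|v\cdot\nabla g|\le\Lambda^2$ and $|\ell'|\le1$,

$$-v\cdot\nabla F(U)\ge\rho\Bigl(\tfrac12\mathbb E|\ell'(q)|-(\tfrac12+\Lambda^2)\pi(U)\Bigr).$$

Suppose $F(U)\ge\varepsilon_1$, and write $\bar q_Y=\mathbb E[q\mid Y]$. We have $\ell(q)\le\ell(\bar q_Y)e^{|q-\bar q_Y|}$, and Gaussian concentration gives $\mathbb E[e^{|q-\bar q_Y|}\mid Y]\le2e^{\Lambda^2}$. So for one label, $\bar q_Y$ is at most a constant depending only on $L$. Concentration then bounds $\mathbb E|\ell'(q)|$ below by a positive constant depending only on $L$.

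Consequently there is $c_2=c_2(L,\rho)>0$ with the following property. For any fixed radius, with probability tending to one, $|\nabla F|\ge c_2$ at all points within that radius of $U_0$ where $F\ge\varepsilon_1$. While this holds, the trajectory has length at most $F(U_0)/c_2$ and its loss decreases at rate at least $c_2^2$.

The expectation of $F(U_0)$ is bounded uniformly in $h$. Taking a large fixed radius therefore shows that the trajectory enters $\{F<\varepsilon_1\}$ with probability tending to one as $h\to\infty$. This completes the one-family case.

**A dominant family.** Fix $h$ and $g$, and suppose family 1 has weight at least $1/2$. Put $\chi(U)=\min\{g(U),-g(-U)\}$. Since $g$ is homogeneous and Lipschitz and $|\psi'|\le1$, each $F_e(U)$ is within a constant factor of $\ell(\rho_e\chi(U))$.

There is therefore $\varepsilon_2>0$, independent of the family weights, such that $F\le\varepsilon_2$ makes every $F_e$ small enough for its own $\Gamma$ to be at least $h+1$. By (18), we then have $-U\cdot\nabla F_e\ge F_e$ for every $e$. So once $F\le\varepsilon_2$,

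$$\frac d{ds}|U_s|^2\ge2F(U_s),$$

and (17) forces $F(U_s)\to0$.

With probability at least $1-\varepsilon/4$, the flow for family 1 alone reaches loss $\varepsilon_2/2$ in finite time. By continuous dependence on the weights, the mixture flow reaches $\varepsilon_2$ whenever $1-\alpha_1$ is below a positive random threshold. Choose $\delta$ so that this threshold exceeds $\delta$ except on an event of probability $\varepsilon/4$. Take the smallest such $\delta$ over the choice of dominant family.

**Depth two.** Here $g(y)=\sum_jv_j\sigma(y_j)$, and the $v_j$ take both signs with probability $1-2^{1-h}$. Equation (16) reads

$$\frac{dU_j}{ds}=v_j\,\mathbb E\bigl[\rho_E|\ell'(q)|\,\mathbf 1\{Y(\rho_EU_j+\sqrt2\xi_j)>0\}\bigr].$$

Thus every $v_jU_j$ is nondecreasing. Each neuron's contribution to $q$ is then pointwise nondecreasing, and $q$ has a limit $q_\infty$.

Suppose $q_\infty$ is finite for $Y=1$, some family and some $\xi$. Since $g$ is Lipschitz, it is then finite for that family and every $\xi$. For a neuron with $v_j>0$, the display bounds $dU_j/ds$ below by a positive constant. So $U_j\to\infty$, which forces $q_\infty=\infty$, a contradiction. A neuron with $v_j<0$ handles $Y=-1$ in the same way. Hence $q\to\infty$ pointwise, and $F(U_s)\to0$ by dominated convergence. This completes the proof of Theorem 3. ∎
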